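# A polynomial basis for the facets of the stable set polytope under odd subdivisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The defect of a facet $a\cdot x\le b$ of the stable set polytope, written with coprime nonnegative integer coefficients, is $\delta=\sum_v a_v-2b$. Lipták and Lovász (2000) proved that, after deleting the nodes and edges they do not need, the facets with a given defect arise from finitely many graphs by odd subdivisions of edges. We show that, for $\delta\ge2$, graphs with $O(\delta^5\log\delta)$ nodes suffice. The result holds for arbitrary coefficients. To our knowledge, the published bounds were at least exponential in $\delta$.

*Keywords:* Stable set polytope; Operations in graphs; Defect; Lift-and-project operators

## 1. Introduction

Lovász and Schrijver [12] measured the complexity of a facet of the stable set polytope $\mathrm{STAB}(G)$ by its rank: the number of times their operator $N$ must be applied to the edge relaxation before the facet becomes valid. For a nontrivial facet $a\cdot x\le b$ with coprime integer coefficients, they proved that the rank is at most the *defect*

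$$\delta=\sum_{v\in V}a_v-2b .$$

Edge inequalities have defect 0, odd cycle inequalities have defect 1, and the inequality of a clique of size $s$ has defect $s-2$. Thus the facets with defect at most $k$ are also facets of the $k$-th relaxation, and it is natural to ask for their description.

The usual tools for such a description are operations on graphs. Wolsey [14] showed how to carry a facet through the odd subdivision of an edge and the stretching of a node, and Lipták and Lovász [7] did the same for the subdivision of a star. Lipták and Tunçel [8] studied the effect of these operations on the rank. Aguilera, Escalante and Fekete [1] extended them to the facets of the intermediate relaxations.

All these results produce new facets from old ones. Conversely, how large can a facet be if it does not come from a smaller one?

For inequalities with all coefficients equal to 1, this is a question about $\alpha$-critical graphs [2]. Lovász [10] proved that the connected $\alpha$-critical graphs with a given defect are odd subdivisions of finitely many graphs; see also [11]. Doignon, Fiorini and Joret [3] gave another proof. Lipták and Lovász [6] deduced from it a finite basis theorem for all facets. To our knowledge, the bounds in these works are at least exponential in $\delta$.

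Our main result, Theorem 7.2, is that for every $\delta\ge2$ the basis for all facets with defect $\delta$ can be chosen among graphs with fewer than

$$10^4\,\delta^5\log_2\delta$$

nodes. At least $(\delta+2)(\delta-1)$ nodes are needed, and we do not determine the exact order.

The main difficulty comes from the coefficients. Replacing each node $v$ by $a_v$ copies and deleting superfluous edges gives an unweighted graph with the same defect. However, a node of high degree may then fall apart into copies of degree 2, so the branching of the original graph is lost. We show that each step of this splitting either leaves behind a local configuration, which we call a *fork*, or can be made in several ways. Linear algebra bounds the number of forks. The facet property bounds the number of outcomes of the splitting, and hence the number of choices.

After some preliminaries, in Section 3 we reverse the odd subdivision. In Section 4 we count forks, and in Section 5 we count certain walks associated with a facet. The splitting is described in Section 6, and the two counts are combined in Section 7.

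## 2. Preliminaries

Graphs are finite and simple. We write $\Gamma(X)$ for the set of neighbors of a set of nodes $X$, $E[U]$ for the set of edges with both ends in $U$, and $a(U)=\sum_{v\in U}a_v$. The unit vector of the node $v$ is $\mathbf e_v$.

### 2.1. Facets and tight sets

A *facet-graph* is a pair $(G,a)$, where $G=(V,E)$ and the $a_v$ are coprime positive integers, such that $a\cdot x\le b$ defines a facet of $\mathrm{STAB}(G)$ for some $b$. Its defect is $\delta=a(V)-2b$. The *strength* of an edge $e$ is

$$\max\{a\cdot x-b: x\in \mathrm{STAB}(G-e)\},$$

and $(G,a)$ is *critical* if every edge has positive strength [7]. Any facet with nonnegative coefficients yields a critical facet-graph: restrict to its support, and delete edges as long as the inequality remains valid.

A stable set $S$ is *tight* if $a(S)=b$. An edge is *slack* for $S$ if neither of its ends is in $S$. Since $\mathrm{STAB}(G)$ is full dimensional,

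$$\text{every linear equation satisfied by all tight sets is a multiple of } a\cdot x=b. \tag{2.1}$$

Throughout the paper we assume $\delta\ge2$. Then (2.1) shows that $G$ is connected and that

$$\text{every edge is slack for some tight set.} \tag{2.2}$$

Tight sets are maximal, so (2.2) implies that every node has degree at least 2.

### 2.2. Maximum stable sets and generic matrices

The defect of an unweighted graph $F$ is $|V(F)|-2\alpha(F)$, where $\alpha(F)$ is its stability number. An edge is *critical* if its deletion increases $\alpha(F)$, and $F$ is *$\alpha$-critical* if all its edges are. We call $F$ *coreless* if no node belongs to all its maximum stable sets. Nodes with the same neighbors are *twins*. A maximum stable set contains either all or none of a set of twins.

Let $A$ be a real matrix indexed by $V(F)$, whose entries $A_{uv}$ are algebraically independent for the ordered pairs of adjacent nodes and are zero otherwise. For a maximum stable set $T$ let

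$$W_T=\{z\in\mathbb R^{V(F)}: z|_T=0,\ (Az)|_T=0\}.$$

The matching properties behind the next lemma are classical [4, 11].

**Lemma 2.1.** *Let $F$ be coreless with defect $\delta$, and let $S,T$ be maximum stable sets.*

1. *The map $z\mapsto (Az)|_T$ is a bijection from the vectors supported on $S\setminus T$ to the vectors supported on $T\setminus S$.*
2. $\dim W_T=\delta$.

**Proof.** 1. Every $Q\subset S\setminus T$ has at least $|Q|$ neighbors in $T$, since $(T\setminus\Gamma(Q))\cup Q$ is stable. These neighbors lie in $T\setminus S$. By Hall's theorem there is a perfect matching between $S\setminus T$ and $T\setminus S$, so the corresponding submatrix of $A$ is nonsingular.

2. It suffices to match $T$ into its complement. If this is impossible, take a minimal $Q\subset T$ with $|\Gamma(Q)|<|Q|$, and a maximum stable set $R$ not containing $Q$. By minimality,
$$|Q\cap R|\le|\Gamma(Q\cap R)|\le|\Gamma(Q)\setminus R|.$$
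Hence $|Q\setminus R|>|\Gamma(Q)\cap R|$, and the stable set $(R\setminus\Gamma(Q))\cup Q$ is larger than $R$. □

## 3. Odd subdivision of an edge

Let $e$ be an edge of strength $\gamma>0$ in a facet-graph. Its *odd subdivision* replaces $e$ by a path of three edges, gives weight $\gamma$ to the two new nodes, and adds $\gamma$ to $b$. Wolsey [14] proved that the result is a facet-graph. Neither the defect nor $|E|-|V|$ changes.

We need a converse for long paths. Results of this kind appear in [6, 13], and we include a proof.

**Lemma 3.1.** *Let $(G,a)$ be a critical facet-graph with defect $\delta\ge2$. Then $G$ is not a cycle. If $G$ contains a path $v_1v_2v_3v_4$ of nodes of degree 2, then $(G,a)$ is obtained from a critical facet-graph by the odd subdivision of an edge.*

**Proof.** Let $u,v$ be adjacent nodes of degree 2, and let $w$ be the other neighbor of $v$. A tight set missing $v$ and $w$ contains $u$, and exchanging $u$ for $v$ gives $a_v\le a_u$. By symmetry $a_u=a_v$. In particular, a cycle has defect at most 1.

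Let $\gamma$ be the common weight of $v_1,\dots,v_4$. Obtain $G^-$ by deleting $v_2,v_3$ and adding $[v_1,v_4]$, and let $a^-$ be the restriction of $a$. Every stable set of $G^-$ can be extended by $v_2$ or $v_3$, so $a^-\cdot x\le b-\gamma$ is valid for $\mathrm{STAB}(G^-)$.

A tight set of $G$ containing $v_2$ or $v_3$ restricts to a tight set of $G^-$. Any other tight set $S$ contains $v_1$ and $v_4$, and then $S\setminus\{v_1\}$ and $S\setminus\{v_4\}$ are tight in $G^-$. Such an $S$ exists by (2.2), so $[v_1,v_4]$ has strength $\gamma$.

Suppose that $d\cdot x=d_0$ holds for all tight sets of $G^-$. The two sets just found give $d_{v_1}=d_{v_4}=:\eta$. Therefore
$$d\cdot x+\eta\,(x_{v_2}+x_{v_3})=d_0+\eta$$
holds for all tight sets of $G$. By (2.1), $(G^-,a^-)$ is a facet-graph.

Finally, let $e\ne[v_1,v_4]$ be an edge of $G^-$, and take a stable set of $G-e$ of weight greater than $b$. If it contains both $v_1$ and $v_4$, remove $v_1$. Otherwise remove $v_2$ or $v_3$, if present. We obtain a stable set of $G^--e$ of weight greater than $b-\gamma$, so $(G^-,a^-)$ is critical. □

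We call a critical facet-graph *reduced* if it has no path of four nodes of degree 2.

**Corollary 3.2.** *A reduced critical facet-graph with defect at least 2 satisfies $|V|\le 11\,(|E|-|V|)$.*

**Proof.** Let $\mu=|E|-|V|$. At most $2\mu$ nodes have degree at least 3. Suppressing the others leaves at most $3\mu$ edges, each of which carried at most three suppressed nodes. □

## 4. Forks

In this section $F$ is a coreless graph with defect $\delta\ge2$. A *fork* of $F$ consists of a nonempty set $X$ of twins, called its *center*, sets $C_1,C_2,C_3\subset\Gamma(X)$ and nodes $p_1,p_2$ such that:

- for $i=1,2,3$ there is a maximum stable set $S_i\supset X$ for which $S_i'=(S_i\setminus X)\cup C_i$ is also a maximum stable set;
- $p_j\in C_i$ if and only if $i=j$.

We write $C=C_1\cup C_2\cup C_3$ and fix a node $x\in X$. A family of forks is *compatible* if any two of them have either disjoint centers, or the same center and disjoint sets $C$.

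For example, three critical edges $[t,u_i]$ give a fork with $X=\{t\}$ and $C_i=\{u_i\}$. Hence

$$\text{a node with } d \text{ critical edges is the center of } \lfloor d/3\rfloor\ge (d-2)/3 \text{ compatible forks.} \tag{4.1}$$

Our purpose is to bound the size of a compatible family. Comparing three stable sets at a node of degree 3 is an idea from [3, 10]. Counting critical edges by linear independence goes back to Lovász [9], and was developed for cut problems by Kratsch and Wahlström [5].

**Lemma 4.1.** *Consider a fork and a maximum stable set $T$.*

1. *If $X\subset T$, there are vectors $\phi_i$ supported on $S_i'$ ($i=1,2,3$), with differences in $W_T$, such that $\phi_i(p_j)\neq0$ if and only if $i=j$.*
2. *If $C\subset T$, there are vectors $\psi_{ij}$ supported on $S_i$ ($i=1,2,3$; $j=1,2$), with $\psi_{ij}-\psi_{kj}\in W_T$, such that $\psi_{ij}(x)\ne0$ if and only if $i=j$.*
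3. *In the remaining case there are an index $i$, nodes $p\in C_i$ and $y\in X$, and $z\in W_T$ supported on $S_i\cup\{p\}$, with $z(p)z(y)\neq0$.*

**Proof.** The definition gives $|C_i|=|X|$, $\Gamma(X)\cap S_i'=C_i$ and $\Gamma(C_i)\cap S_i=X$. The square matrices $A[X,C_i]$ and $A[C_i,X]$ have algebraically independent entries, so their inverses have no zero entry. We use Lemma 2.1(1) in each case.

1. Take $\phi_i$ supported on $S_i'\setminus T$ with $(A\phi_i)|_T=\mathbf e_x$. The rows in $X$ read $A[X,C_i]\,\phi_i|_{C_i}=\mathbf e_x$. Thus, within $\Gamma(X)$, the support of $\phi_i$ is exactly $C_i$.

2. Take $\psi_{ij}$ supported on $S_i\setminus T$ with $(A\psi_{ij})|_T=\mathbf e_{p_j}$. The rows in $C_i$ read $A[C_i,X]\,\psi_{ij}|_X=\mathbf e_{p_j}|_{C_i}$, and the claim follows.

3. Here $X\cap T=\emptyset$ and some $p\in C_i$ is outside $T$. The neighbors of $p$ in $T$ lie in $T\setminus S_i$. So there is $z\in W_T$ which is the sum of $\mathbf e_p$ and a vector supported on $S_i\setminus T$. If $z$ vanished on $X$, it would be supported on $S_i'\setminus T$, and would therefore be zero. □

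We first count the forks on which two given maximum stable sets disagree.

**Proposition 4.2.** *Let $T,R$ be maximum stable sets. A compatible family of forks with centers in $T\setminus R$ has at most $\binom{\delta+1}{2}\left(\binom{\delta}{2}+1\right)$ members.*

**Proof.** Consider first the forks $f$ with $C\not\subset R$. Let $z_f\in W_R$, $p_f$ and $y_f$ be given by Lemma 4.1(3), applied to $R$. Every edge within the support of $z_f$ joins $p_f$ to the center of $f$. For any such fork $g$ we have $y_g\in T$, whereas $p_f\notin T$. So, by compatibility,
$$z_f(p_g)\,z_f(y_g)\ne0 \iff f=g.$$
The quadratic forms $z\mapsto z(p_g)z(y_g)$ on $W_R$ are therefore linearly independent, and there are at most $\binom{\delta+1}2$ of them.

Now consider the forks with $C\subset R$. For such a fork $f$, take the vectors $\phi_i$ with respect to $T$ and the vectors $\psi_{ij}$ with respect to $R$. If $g$ is also such a fork, with center $X'$ and nodes $x',p_1',p_2'$, define

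$$\Phi_{fg}=\det\begin{pmatrix}1&\phi_1(p_1')&\phi_1(p_2')\\ 1&\phi_2(p_1')&\phi_2(p_2')\\ 1&\phi_3(p_1')&\phi_3(p_2')\end{pmatrix},\qquad
\Psi_{fg}=\det\begin{pmatrix}1&\psi_{11}(x')&\psi_{12}(x')\\ 1&\psi_{21}(x')&\psi_{22}(x')\\ 1&\psi_{31}(x')&\psi_{32}(x')\end{pmatrix}.$$

By Lemma 4.1, $\Phi_{ff}\Psi_{ff}\neq0$. Let $g\ne f$, and let $S_i,S_i'$ be the stable sets of $f$.

If $X'\subset S_i$, then $p_1',p_2'\notin S_i'$. Indeed, either the centers are disjoint and $X'\subset S_i'$, or they coincide and $p_1',p_2'\in\Gamma(X)\setminus C_i$. So the $i$-th row of the first determinant is $(1,0,0)$. If instead $X'\cap S_i=\emptyset$, the $i$-th row of the second determinant is $(1,0,0)$.

One of these two cases occurs for two values of $i$, so $\Phi_{fg}\Psi_{fg}=0$. The entrywise product of $\Phi$ and $\Psi$ is thus a nonsingular diagonal matrix.

Subtract the third row from the others in both determinants. As a function of $g$, $\Phi_{fg}$ then has the form $z(p_1')z'(p_2')-z(p_2')z'(p_1')$ with $z,z'\in W_T$. Hence $\operatorname{rank}\Phi\le\binom\delta2$. Similarly, $\Psi_{fg}$ is a combination of products $z(x')z'(x')$ with $z,z'\in W_R$, so $\operatorname{rank}\Psi\le\binom{\delta+1}2$. The rank of an entrywise product is at most the product of the ranks, and the result follows. □

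**Theorem 4.3.** *In a coreless graph with defect $\delta\ge2$, a compatible family has at most $2\delta^5$ forks.*

**Proof.** Fix a maximum stable set $T$. To each fork assign a vector of $W_T$, namely $\phi_1-\phi_2$, $\psi_{11}-\psi_{21}$ or $z$, according to the case of Lemma 4.1. This vector is supported on the union of two maximum stable sets. It is nonzero at a node of $\Gamma(X)$ if $X\subset T$, and at a node of $X$ otherwise.

At most $\delta$ of these vectors span all of them. So there are at most $2\delta$ maximum stable sets whose union contains all their supports. Every center then lies in $T\setminus R$ or in $R\setminus T$ for one of these sets $R$. By Proposition 4.2, the number of forks is at most
$$4\delta\binom{\delta+1}{2}\left(\binom{\delta}{2}+1\right)=\delta^5+\delta^3+2\delta^2\le2\delta^5. \qquad\square$$

An $\alpha$-critical graph without isolated nodes is coreless, so (4.1) gives the following.

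**Corollary 4.4.** *A connected $\alpha$-critical graph with defect $\delta\ge2$ satisfies $|E|-|V|\le3\delta^5$.*

## 5. Taut walks

From now on $(G,a)$ is a critical facet-graph with $n$ nodes and defect $\delta\ge2$. A walk in $G$ is *taut* if, for every tight set, at most one of its edges is slack, counting repetitions. Subwalks of a taut walk are taut. By (2.2), a taut walk does not repeat an edge.

**Lemma 5.1.** *No closed walk of positive length is taut, and there are at most $n^4+n^2$ taut walks.*

**Proof.** For a walk $P=v_0v_1\dots v_m$ let $d_P=\sum_{i=1}^m(\mathbf e_{v_{i-1}}+\mathbf e_{v_i})$. If $x$ is the incidence vector of a stable set, the number of slack edges of $P$ is
$$m-d_P\cdot x\equiv m+x_{v_0}+x_{v_m}\pmod 2. \tag{5.1}$$
When $P$ is taut and the set is tight, this number is determined by its parity.

Suppose $P$ is closed and taut, with $m>0$, and let $\varepsilon\in\{0,1\}$ be the parity of $m$. By (5.1) and (2.1),
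$$\tfrac12(d_P,\ m-\varepsilon)=\lambda\,(a,b)$$
for some $\lambda$. Since $d_P/2$ is integral and the $a_v$ are coprime, $\lambda$ is a positive integer. But $\lambda\delta=\varepsilon$, which contradicts $\delta\ge2$.

Next, let $P$ and $Q$ be taut walks with the same ends, whose lengths $m,m'$ have the same parity. Then $(d_P-d_Q,\ m-m')=\lambda(a,b)$, and this time $\lambda\delta=0$. Thus
$$d_P=d_Q\quad\text{and}\quad m=m'. \tag{5.2}$$

Fix a tight set $T$, and let $B$ be the bipartite graph of the edges with an end in $T$. We claim that a taut walk in $B$ is determined by its ends. Let $P=v_0\dots v_m$ and $Q=w_0\dots w_m$ be two such walks with the same ends and $m\ge1$. By (5.2), $v_1=w_j$ for some $j$, which is odd because $B$ is bipartite. Applying (5.2) to $v_0v_1$ and $w_0\dots w_j$ gives $j=1$. The claim follows by induction.

A taut walk either lies in $B$ or consists of two taut walks in $B$ joined by one edge. So it is determined by two or by four nodes. □

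## 6. Splitting of the nodes

We now pass from $(G,a)$ to unweighted graphs. Choose a componentwise minimal nonnegative integer vector $c\in\mathbb Z^E$ such that
$$a(U)-c(E[U])\le b\qquad\text{for all } U\subset V. \tag{6.1}$$
Since $(G,a)$ is critical, $c_e\ge1$ for every $e$. By minimality, every edge lies in $E[U]$ for some $U$ attaining equality in (6.1).

The graph $F_0$ has $a_v$ nonadjacent *copies* of each node $v$. For each edge $e=[u,v]$ it has $c_e$ *links*. A link is an edge on two new nodes, called *ports*. Its port at $u$ is joined to all copies of $u$, and its port at $v$ to all copies of $v$.

By (6.1), $\alpha(F_0)\le b+c(E)$. Every $U$ attaining equality in (6.1) has *lifts* of this size: take all copies of the nodes in $U$ and, from each link of an edge outside $E[U]$, one port at a node outside $U$. In particular, $F_0$ has defect $\delta$.

A spanning subgraph $F$ of $F_0$ is *admissible* if it contains all links and $\alpha(F)=\alpha(F_0)$. Any graph between an admissible graph and $F_0$ is admissible. The *pieces* of $F$ are the components left when the link edges are removed. A piece with one copy and two ports is a *pair*.

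**Lemma 6.1.** *An admissible graph is coreless and has defect $\delta$. Its links are critical, and its nodes have degree at least 2.*

**Proof.** The defect is that of $F_0$, and all lifts remain maximum stable sets. Take a tight set for which a given edge $e$ is slack. Its lifts miss the copies of both ends of $e$, and they may use either port of each link of $e$. This shows that the graph is coreless and that the links are critical. It also shows that a copy with at most one neighbor could be added to a suitable lift.

Finally, a port of $e$ adjacent to no copy could be added to a lift of a set $U$ with $e\in E[U]$. □

**Lemma 6.2.** *Let $K$ be a piece with $\ell$ ports in an admissible graph. If $K$ is not a pair and all its edges are critical, then there are at least $\ell/9$ compatible forks with centers in $K$.*

**Proof.** Let $K$ have $j$ copies, and let $\sigma$ be the sum of $\deg(t)-2$ over its nodes $t$, with degrees taken in the whole graph. Since $K$ is connected,
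$$\sigma=2|E(K)|-2j-\ell\ge \ell-2.$$
If all these degrees were 2, then $K$ would be a pair. Hence $\sigma\ge\max\{1,\ell-2\}\ge\ell/3$, and (4.1) applies. □

The next lemma gives the alternative between a fork and a choice.

**Lemma 6.3.** *Let $F$ be admissible, with a piece $K$ in which two copies $x,y$ are both joined to four ports $p,q,p',q'$. By deleting some edges of $K$, possibly none, one can obtain an admissible graph in which either*

1. *there is a fork with center in $K$, or*
2. *$p$ lies in a pair together with $p'$ or $q'$.*

**Proof.** Suppose neither is possible. By Lemma 6.2, every minimal admissible graph obtained by deleting edges of $K$ divides $K$ into two pairs. Their ports must be $\{p,q\}$ and $\{p',q'\}$.

Let $D$ consist of one of $p,q$ and one of $p',q'$. After deleting the edges between $x$ and $D$, neither of the two pairs can contain $x$, so the graph is not admissible. It therefore has a stable set of size $\alpha(F)+1$. This set contains $x$ and a node of $D$, so it misses $y$ and the other two ports.

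Removing $x$ gives a maximum stable set $S'$ of $F$. Since $(S'\setminus D)\cup\{x,y\}$ is stable, we must have $D\subset S'$, and this second set is also maximum. Thus
$$X=\{x,y\},\qquad C_1=\{q,p'\},\quad C_2=\{p,q'\},\quad C_3=\{p,p'\},$$
with $p_1=q$ and $p_2=q'$, is a fork of $F$. This is a contradiction. □

We now define a branching procedure which starts from $F_0$ and only deletes edges. At every moment the current graph is admissible. Each node $v$ of $G$ has an *open block*: a possibly empty piece in which all copies are joined to all ports. The other pieces are *closed* and are never changed again. Initially all the copies and ports at $v$ are open.

In one step we take a nonempty open block $K$. Let $h$ be the largest number of pairs within $K$ in an admissible graph obtained by deleting edges of $K$.

If $h\ge1$, fix such a graph, with pairs $\Pi_1,\dots,\Pi_h$, and let $p,q$ be the ports of $\Pi_1$. For $2\le j\le h$, let $F_j$ be the current graph without the edges between $\Pi_1\cup\Pi_j$ and the rest of $K$. It is admissible, and Lemma 6.3 applies to its piece $\Pi_1\cup\Pi_j$. The step is one of the following.

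**(a)** If $h=0$, delete edges of $K$ until all the remaining ones are critical, keeping the graph admissible. Close the resulting pieces.

**(b)** If the first alternative of Lemma 6.3 is available in some $F_j$, apply it and close the six nodes involved.

**(c)** Otherwise, let $q_1=q$, and for $j\ge2$ let $q_j\in\Pi_j$ be the partner of $p$ given by the second alternative. For each $j$ we may detach a pair with ports $p,q_j$, leave the rest of $K$ completely joined, and remain admissible. Branch into these $h$ possibilities, closing the detached pair in each.

All other choices are made in a fixed way. We obtain a finite rooted tree, at whose leaves every piece is closed. At a leaf, a port is *paired* if it was closed in a step (c), and *loose* otherwise. Let $k_v$ be the number of steps (c) made at $v$ on the way to the leaf.

The pairs made in steps (c) join the links into paths and cycles, which we call *strands*. Each strand projects to a walk in $G$.

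**Proposition 6.4.** *At every leaf the following hold.*

1. *Every strand projects to a taut walk, and no strand is a cycle.*
2. *There are at most $18\delta^5$ loose ports, and at most $9\delta^5$ strands.*
3. *The product of the numbers $h$ over the steps (c) leading to the leaf is at least $\prod_v k_v!$.*

**Proof.** 1. Suppose a tight set has two slack edges along a strand. Choose two of the corresponding links with no other such link between them. Lift the set so that, on these two links, it uses the ports facing away from the part of the strand between them.

That part is a path which starts and ends at a copy and whose nodes all have degree 2. Its nodes are alternately outside and inside the lift, starting and ending outside. Its two outer neighbors are outside too. Exchanging along this path enlarges a maximum stable set, which is impossible. So the walk is taut, and by Lemma 5.1 the strand is not a cycle.

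2. A fork survives later steps, since maximum stable sets remain maximum and the edges at its center are kept. A step (a) closing $\ell$ ports creates at least $\ell/9$ forks, by Lemma 6.2. A step (b) closes four ports and creates one fork. All these forks are compatible, so Theorem 4.3 bounds the number of loose ports by $18\delta^5$. Each strand ends at two loose ports.

3. Consider the $i$-th step (c) at $v$, counted from the last one. The graph at the leaf has at least $i$ pairs within the block $K$ that was open at that step. Making only the deletions inside $K$ also gives an admissible graph, so $h\ge i$. □

## 7. The size of the basis

It remains to compare the number of choices with the number of outcomes. We use an elementary inequality.

**Lemma 7.1.** *If $r_1,\dots,r_d$ are positive integers, each at most $k$, with sum $2k$, then $(k!)^2\ge 2^{d-2}\prod_i r_i!$.*

**Proof.** The claim is clear for $d\le2$. If $d=3$ and $r_3$ is the smallest term, then $r_3=(k-r_1)+(k-r_2)$, and
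$$\frac{k!}{r_1!}\cdot\frac{k!}{r_2!}\ge (r_3+1)^{r_3}\ge 2\,r_3!.$$
If $d\ge4$, the two smallest terms have sum at most $k$. Replacing them by their sum at least doubles the product of the factorials, and we apply induction. □

We can now prove the main result.

**Theorem 7.2.** *Let $\delta\ge2$. Every critical facet-graph with defect $\delta$ is obtained by odd subdivisions of edges from a critical facet-graph with defect $\delta$ and fewer than $10^4\,\delta^5\log_2\delta$ nodes.*

*Consequently, every facet with defect $\delta$ of any stable set polytope arises from such a graph by odd subdivisions, followed by the addition of edges and of nodes with coefficient zero.*

**Proof.** By Lemma 3.1, it is enough to bound the number $n$ of nodes of a reduced critical facet-graph $(G,a)$. Apply the procedure of Section 6. Let $L$ be the number of leaves, and put $s=9\delta^5$.

*An upper bound for $L$.* Different leaves pair the ports differently, because the port $p$ receives different partners at the step where their paths separate. The pairing is determined by a list of the walks to which the strands project, together with, for each edge $e$, a bijection between its $c_e$ links and its $c_e$ occurrences in that list. By Proposition 6.4 and Lemma 5.1,
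$$L\le (n^4+n^2+1)^s\prod_{e\in E}c_e!\le (2n^4)^s\prod_{e\in E}c_e!. \tag{7.1}$$
Also $c_e\le s$ for every $e$, since a taut walk does not repeat an edge.

*A lower bound for $L$.* Descend the tree, choosing uniformly at random at each branching. Some leaf is reached with probability at least $1/L$. For this leaf, Proposition 6.4(3) gives $\prod_v k_v!\le L$. Squaring and using (7.1),
$$\prod_{v\in V}\frac{(k_v!)^2}{\prod_{e\ni v}c_e!}\le(2n^4)^{2s}. \tag{7.2}$$

*The contribution of a node.* At this leaf, let $u_v$ be the number of loose ports at $v$. For $e\ni v$, let $r_e$ be the number of paired ports of $e$ at $v$. These numbers have sum $2k_v$. The two ports joined in a step (c) belong to different edges of $G$, again because taut walks do not repeat edges. Hence $r_e\le k_v$.

At least $\deg(v)-u_v$ of the $r_e$ are positive, and $\prod_{e\ni v}c_e!/r_e!\le s^{u_v}$. By Lemma 7.1, the factor of $v$ in (7.2) is at least
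$$2^{\deg(v)-2}\,(2s)^{-u_v}.$$
Since $\sum_v u_v\le2s$, multiplying over all nodes gives
$$|E|-|V|\le s\log_2(4sn^4).$$

By Corollary 3.2, therefore,
$$n\le 99\,\delta^5\log_2(36\,\delta^5n^4). \tag{7.3}$$
For $n=10^4\delta^5\log_2\delta$, the logarithm in (7.3) is less than $88\log_2\delta$, so (7.3) fails. It also fails for all larger $n$, because the ratio of the left side to the right side increases. □

**Corollary 7.3.** *A critical facet-graph with defect $\delta\ge2$ satisfies $|E|-|V|\le800\,\delta^5\log_2\delta$. In particular, it has at most $1600\,\delta^5\log_2\delta$ nodes of degree at least 3.*

**Proof.** Odd subdivisions preserve $|E|-|V|$. For a reduced graph, the previous proof gives $|E|-|V|\le 88\,s\log_2\delta$. □

**Remark 7.4.** Stretching a node preserves the defect and the property of being $\alpha$-critical [11], and connected $\alpha$-critical graphs with unit weights are critical facet-graphs [2]. Stretching the nodes of $K_{\delta+2}$ until all degrees are at most 3 gives such a graph with $(\delta+2)(\delta-1)$ nodes of degree 3. Hence any basis under odd subdivisions contains a graph with at least this many nodes. We do not claim that the exponent 5 in Theorem 7.2 is best possible. It comes entirely from Theorem 4.3, and the passage to arbitrary coefficients costs only the logarithmic factor.

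## References

[1] N.E. Aguilera, M.S. Escalante, P.G. Fekete, On the facets of lift-and-project relaxations under graph operations, Discrete Appl. Math. 164 (2014) 360–372.

[2] V. Chvátal, On certain polytopes associated with graphs, J. Combin. Theory Ser. B 18 (1975) 138–154.

[3] J.-P. Doignon, S. Fiorini, G. Joret, Weighted graphs defining facets: a connection between stable set and linear ordering polytopes, Discrete Optim. 6 (2009) 1–9.

[4] A. Hajnal, A theorem on $k$-saturated graphs, Canad. J. Math. 17 (1965) 720–724.

[5] S. Kratsch, M. Wahlström, Representative sets and irrelevant vertices: new tools for kernelization, J. ACM 67 (3) (2020), Article 16.

[6] L. Lipták, L. Lovász, Facets with fixed defect of the stable set polytope, Math. Program. 88 (2000) 33–44.

[7] L. Lipták, L. Lovász, Critical facets of the stable set polytope, Combinatorica 21 (2001) 61–88.

[8] L. Lipták, L. Tunçel, The stable set problem and the lift-and-project ranks of graphs, Math. Program. B 98 (2003) 319–353.

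[9] L. Lovász, Flats in matroids and geometric graphs, in: Combinatorial Surveys, Academic Press, London, 1977, pp. 45–86.

[10] L. Lovász, Some finite basis theorems on graph theory, in: Combinatorics (Keszthely, 1976), Colloq. Math. Soc. János Bolyai 18, North-Holland, Amsterdam, 1978, pp. 717–729.

[11] L. Lovász, M.D. Plummer, Matching Theory, North-Holland, Amsterdam, 1986.

[12] L. Lovász, A. Schrijver, Cones of matrices and set-functions and 0–1 optimization, SIAM J. Optim. 1 (1991) 166–190.

[13] A.R. Mahjoub, On the stable set polytope of a series–parallel graph, Math. Program. 40 (1988) 53–57.

[14] L.A. Wolsey, Further facet generating procedures for vertex packing polytopes, Math. Program. 11 (1976) 158–163.
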